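# The Least Sensitive Cross-Match Statistic: A Kraft Inequality for Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-match statistic estimates Henze–Penrose divergence by pairing up a sample and counting the pairs with different labels. A published analysis assumes that adding two points changes this count by a bounded amount. We ask whether any way of pairing has that property, and how close one can come. We prove a Kraft inequality for matchings, which implies that every rule for pairing up the subsets of an $n$-point set changes on average at least $\frac12\log_2 n$ pairs per inserted or deleted point. Equality is attained when $n$ is a power of two. This determines the least mean-square sensitivity of a cross-match statistic up to an additive constant, in every dimension. We also show that the increments of every consistent cross-match statistic are unbounded in probability when the classes overlap, and that the least worst-case increment on $N$ points has order $\sqrt N$.

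## 1. Introduction

Divergences between class distributions measure how hard a classification problem is, and graphs on the pooled sample allow some of them to be estimated without estimating densities. Let the label $y\in\{0,1\}$ have prior probabilities $c_0,c_1>0$, and let $p_0,p_1$ be the class densities on $\mathbb R^d$. Write $\mu$ for the law with density $c_0p_0+c_1p_1$, and $\eta(\mathbf x)=P(y=1\mid \mathbf x)$. The Henze–Penrose (HP) divergence, which bounds the Bayes error from both sides [1], is
$$D_c(p_0,p_1)=1-\frac1{c_0c_1}\int\eta(1-\eta)\,d\mu .$$

Yasaei Sekeh, Oselio and Hero [2] estimate $D_c$ by $1-N\mathcal A/(N_0N_1)$. Here $N_0+N_1=N$ are the class sizes, and $\mathcal A$ is Rosenbaum's cross-match statistic [3], the number of edges of the minimum weight matching that join different labels. Their Assumption 1 says that adding two points changes $\mathcal A$ by at most a constant $k_d$. They support it by simulation. Its analogue for the minimal spanning tree is true [4].

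Minimum weight is not essential to the method. Any matching that ignores the labels gives the same null distribution, and many give a consistent estimator. It is therefore natural to ask: **can the matching be chosen so that Assumption 1 holds, and if not, which choice is the least sensitive?** We allow every rule that depends only on the unlabeled set of points, and prove the following.

* **On average.** Adding one point to a Poisson sample of mean size $\lambda$ changes at least $\frac12\log_2(2\lambda)$ pairs in expectation. A binary tree rule is within $\frac12$ of this bound. When $p_0=p_1$, the least mean-square increment of $\mathcal A$ is $2c_0^2c_1^2\log_2\lambda+O(1)$ (Theorems 1 and 2).
* **For typical samples.** When $p_0=p_1$, the inequality in Assumption 1 fails with probability tending to one, for every rule. Whenever the classes overlap, the assumption is incompatible with consistency (Theorem 3).
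* **In the worst case.** The smallest bound that can replace $k_d$ has order $\sqrt N$ (Theorem 4).

None of these rates depends on $d$, and the rules that attain them are consistent.

Section 2 reviews earlier work, and Section 3 defines matching rules and constructs two of them. Section 4 proves the theorems. Section 5 gives examples, and Section 6 concludes.

## 2. Related Work

Arias-Castro and Pelletier [5] proved that the minimum weight cross-match statistic has the HP limit for all densities in dimension $d\ge2$, with no stability assumption. Our results therefore do not put that limit in doubt.

Lower bounds on the sensitivity of matchings usually come from a quality requirement, as for maximum matchings in graphs [6, 7]. De Berg, Schmidt-Kraepelin and Stef [8] show that a dynamic algorithm making $o(\log n)$ changes per update cannot keep a bounded approximation ratio for minimum weight matching on the line. In our problem all pairs are allowed and there is no cost. The only obstruction is that the matching is a function of the current set.

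The closest work concerns memoryless, or history-independent, assignment of a changing set to fixed slots. Berger et al. [9] give an assignment with logarithmic expected switching cost and a linear worst-case lower bound. Kuszmaul [10] proves a nearly logarithmic lower bound on the expected cost. These results treat the bipartite problem and concern orders of growth. We know of no earlier bound for unrestricted pairings, and of no sharp constant in either problem.

Several of our tools have precedents. The tree rule is a classical matching heuristic [11] and is also used in [5]. The disjoint events in Lemma 2 are in the spirit of the random-order proof of Bollobás's set-pair inequality [12]. Counting over dyadic time windows in Lemma 3 follows Pătraşcu and Demaine [13]. The use of Ramsey's theorem in Theorem 4 follows [9].

## 3. The Cross-Match Statistic of a Matching Rule

A *matching rule* assigns to each finite set $X$ a matching $M(X)$ on $X$ that leaves at most one point uncovered. Rules on $\mathbb R^d$ are assumed measurable, and may depend on $p_0,p_1$. Put
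$$\mathcal A(X)=\sum_{\{u,v\}\in M(X)}\mathbf 1\{y_u\ne y_v\},\qquad \Delta(X,X')=|M(X)\,\triangle\, M(X')|.$$
Let $\mathcal X_N$ be the first $N$ points of an i.i.d. labeled sequence, and $\mathcal A_N=\mathcal A(\mathcal X_N)$. A rule is *consistent* at $(p_0,p_1)$ if $\mathcal A_N/N\to\int\eta(1-\eta)\,d\mu$ in probability. This is equivalent to consistency of the estimator of $D_c$.

We use two identities. First,
$$E[\mathcal A(X)\mid X]=\sum_{u\text{ covered}}\eta(u)(1-\eta(u))+\sum_{\{u,v\}\in M(X)}(\eta(u)-\eta(v))^2. \tag{1}$$
Second, if $p_0=p_1$ and $\xi_u=y_u-c_1$, then
$$\mathbf 1\{y_u\ne y_v\}=2c_0c_1+(c_0-c_1)(\xi_u+\xi_v)-2\xi_u\xi_v .$$
When $X'$ is $X$ with one point added, the numbers of edges differ by at most one and the covered sets by at most two points. Orthogonality gives
$$E[(\mathcal A(X')-\mathcal A(X))^2\mid X,X']=4c_0^2c_1^2\,\Delta(X,X')+\rho,\qquad 0\le\rho\le1. \tag{2}$$
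For equal priors, $\rho=\frac14\mathbf 1\{|X|\text{ odd}\}$.

A *code* is a Borel injection of $\mathbb R^d$ into $\{0,1\}^{\mathbb N}$. Its *cells* of depth $j$ are the sets on which the first $j$ bits are prescribed. It is *$L$-balanced* if, for every $j$, these cells have $\mu$-mass at most $L2^{-j}$. For example, map $\mathbb R^d$ coordinatewise onto the open unit cube and bisect the coordinates in turn. This code is $L$-balanced whenever the image density is at most $L$. A $1$-balanced code always exists, by the isomorphism theorem for nonatomic measures.

**Tree rule.** Work upward from a depth at which all points are separated. Each cell holding an odd number of points passes its one unmatched point to its parent. If both children of a cell pass up a point, the two are matched. Inserting a point flips the parity of exactly those cells that contain it. Hence
$$\Delta(X,X\cup\{z\})=\#\{\text{cells containing }z\text{ whose sibling holds an odd number of points of }X\}. \tag{3}$$

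**Block rule.** Sort the points lexicographically by code, and cut the list into blocks of sizes $2,4,6,\dots$. In a complete block of size $2g$, match position $i$ to position $i+g$ for $i\le g$. In the final incomplete block, match consecutive points.

**Lemma 1.** *For both rules, every code and all $p_0,p_1$, we have $\mathcal A_N/N\to\int\eta(1-\eta)\,d\mu$ almost surely.*

**Proof:** Fix $j$. The number of edges joining different cells of depth $j$ is at most $2^j$ for the tree rule and $O(2^j\sqrt N)$ for the block rule. Let $\eta_j$ be the $\mu$-average of $\eta$ on these cells. An edge inside a cell satisfies
$$(\eta(u)-\eta(v))^2\le|\eta-\eta_j|(u)+|\eta-\eta_j|(v).$$
So the last sum in (1), divided by $N$, has limit superior at most $\int|\eta-\eta_j|\,d\mu$ almost surely. This tends to zero with $j$ by martingale convergence, since the cells generate the Borel sets. Given the points, $\mathcal A_N$ is a sum of independent indicators. Hoeffding's inequality and the Borel–Cantelli lemma finish the proof. $\square$

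## 4. Sensitivity of Matching Rules

### 4.1. The average change

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, and let
$$\psi(\sigma)=\frac{\sigma\ln(1/\sigma)}{1-\sigma}=\int_0^\infty\frac{\sigma\,dz}{(\sigma+z)(1+z)} .$$
This function increases continuously from $\psi(0)=0$ to $\psi(1)=1$. Let $q$ be a strictly positive probability vector on a finite set $V$.

**Lemma 2.** *Let $J\subseteq K\subseteq S\subseteq V$ with $K\neq\emptyset$. For $i\in J$, let $B_i\subseteq V$ contain $i$, and suppose that $I_i=\{j\in J: i\notin B_j\}$ is contained in $B_i$. Write*
$$k=q(K),\quad s=q(S),\quad a_i=q(I_i),\quad b_i=q(B_i),\quad b_i'=q(B_i\cup S).$$
*Then*
$$F:=\sum_{i\in J}q_i\left[\ln\frac{b_i'}{b_i}-\psi\Big(\frac{a_i}{b_i}\Big)+\psi\Big(\frac{s-k}{b_i'}\Big)\right]\le\max\{k,\ sH(k/s)\}.$$
*If $J=V$, then $F\le0$.*

**Proof:** Let $T_j$, $j\in V$, be independent exponential variables with rates $q_j$, and fix $t>0$. For $i\in J$ define the event
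$$E_i=\Big\{T_i\le t,\quad T_i=\min_{j\in B_i}T_j,\quad T_j>t\text{ for all }j\in I_i\Big\}.$$
These events are almost surely disjoint. Indeed, suppose $E_i$ and $E_j$ hold with $T_i<T_j\le t$. Then $E_j$ forces $i\notin B_j$, so $j\in I_i$, and $E_i$ forces $T_j>t$.

Write $\langle f\rangle_a^b$ for the mean of $f$ on $[a,b]$, or $f(a)$ if $a=b$, and take $f(z)=e^{-tz}$. Since $I_i\subseteq B_i\setminus\{i\}$,
$$P(E_i)=e^{-a_it}\int_0^tq_ie^{-(b_i-a_i)z}\,dz=t\,q_i\langle f\rangle_{a_i}^{b_i}.$$

Put $w_i=q(B_i\setminus S)$, and let $\tau_i$ be the minimum of $t$ and the $T_j$ with $j\in B_i\setminus S$. The event $E_i$ implies $T_i\le\tau_i$. Given the variables outside $S$, the union of the $E_i$ therefore has probability at most
$$1-\exp\Big(-\sum_{i\in J} q_i\tau_i\Big)\le1-e^{-kt}\Big(1+kt-\sum_{i\in J} q_i\tau_i\Big),$$
by convexity of the exponential. Now $1-e^{-kt}=tk\langle f\rangle_0^k$ and $e^{-kt}E\tau_i=t\langle f\rangle_k^{k+w_i}$. Taking expectations and dividing by $t$ gives
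$$\sum_{i\in J}q_i\Big(\langle f\rangle_{a_i}^{b_i}-\langle f\rangle_k^{k+w_i}\Big)\le k\Big(\langle f\rangle_0^k-f(k)\Big). \tag{4}$$
Both sides are linear in $f$ and vanish on constants. Since $-\ln z=\int_0^\infty(e^{-tz}-e^{-t})\,dt/t$, Fubini's theorem gives (4) for $f=-\ln$.

Set $\sigma_i=k/(k+w_i)$. Using $\langle\ln\rangle_a^b=\ln b-1+\psi(a/b)$, we obtain
$$\sum_{i\in J}q_i\left[\ln\frac{k+w_i}{b_i}+\psi(\sigma_i)-\psi\Big(\frac{a_i}{b_i}\Big)\right]\le k .$$
Let $r=(s-k)/k$ and
$$\phi(z)=\ln(1+z)+\psi\Big(\frac z{1+z}\Big)=(1+z)\ln(1+z)-z\ln z .$$
Since $b_i'=s+w_i=(k+w_i)(1+r\sigma_i)$, the last inequality reads
$$F\le k+\sum_{i\in J}q_i\,g(\sigma_i),\qquad g(\sigma)=\phi(r\sigma)-\psi(\sigma). \tag{5}$$
If $J=V$, then $k=1$, $r=0$ and all $\sigma_i=1$, so $F\le0$.

It remains to show that $g$ attains its maximum on $[0,1]$ at an endpoint. This is clear for $r=0$. For $r>0$,
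$$g'(\sigma)=\int_0^\infty\frac{h(z)}{(\sigma+z)^2}\,dz,\qquad h(z)=\min\{rz,1\}-\frac z{1+z}.$$
With $z_0=\max\{1/r-1,0\}$, we have $h\le0$ below $z_0$ and $h\ge0$ above it. The ratio $(\sigma+z_0)/(\sigma+z)$ decreases in $\sigma$ for $z<z_0$ and increases for $z>z_0$. Thus $(\sigma+z_0)^2g'(\sigma)$ is nondecreasing, and $g'$ can change sign only from negative to positive.

Hence $g\le\max\{0,\phi(r)-1\}$. Since $k\phi(r)=sH(k/s)$, the claim follows from (5). $\square$

For $X\subseteq V$ write $X^i=X\triangle\{i\}$. Our main result is the following inequality.

**Theorem 1 (Kraft inequality for matchings).** *Let $M$ be any matching rule on the subsets of an $n$-point set $V$. Let $\ell_i=E\Delta(X,X^i)$, where $X$ is a uniformly random subset of $V$. Then*
$$\sum_{i\in V}4^{-\ell_i}\le1,\qquad\text{and}\qquad\frac1n\sum_{i\in V}\ell_i\ge\frac12\log_2n .$$
*The first inequality is an equality for the tree rule of every full binary tree with leaf set $V$. The second is an equality for the balanced tree when $n$ is a power of two.*

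**Proof:** We follow the alternating path created by an insertion, and track the set of points whose insertion or deletion would destroy an edge seen so far. This set grows from one point to all of $V$. We show that its weight grows by a factor of at most four per changed edge, in geometric mean.

*Paths.* For odd $|X|$, join the uncovered point to a ghost point $*$ and call the result $M^+(X)$. For even $|X|$, put $M^+(X)=M(X)$. For each unordered pair $\{X,X^i\}$, the graph $M^+(X)\triangle M^+(X^i)$ consists of an alternating path from $i$ to $*$ and some cycles. Orient the path from $i$ to $*$, and orient the cycles arbitrarily.

For $e=\{u,v\}\in M^+(X)$, let
$$S(X,e)=\{i\in V:e\notin M^+(X^i)\}.$$
Split this set into $K(X,u)$ and $K(X,v)$, according to whether $e$ points away from $u$ or away from $v$ in the graph of $\{X,X^i\}$. Let $J(X,u)$ consist of those $i\in K(X,u)$ for which $e$ lies on the path. A ghost edge $\{u,*\}$ has $J(X,u)=V$.

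Let $e_1,\dots,e_m$ be the path of $\{X,X^i\}$, and let $X_t\in\{X,X^i\}$ be the set with $e_t\in M^+(X_t)$. Define
$$B^{(0)}=\{i\},\qquad B^{(t)}=B^{(t-1)}\cup S(X_t,e_t).$$
The last edge is a ghost edge, so $B^{(m)}=V$. Therefore
$$\sum_{t=1}^m\ln\frac{q(B^{(t)})}{q(B^{(t-1)})}=\ln\frac1{q_i}. \tag{6}$$

*Two paths through one edge.* Fix $X$ and $u\in X$, and let $e$ be the edge of $M^+(X)$ at $u$. For $i\in J=J(X,u)$, the edge $e$ is some $e_t$ on the path of $\{X,X^i\}$. Put $B_i=B^{(t-1)}$, and define $I_i$ as in Lemma 2. We claim that
$$j\in I_i\quad\Longrightarrow\quad u\ne i\ \text{ and }\ j\in K(X^i,u). \tag{7}$$

Let $j\in I_i$, so $j\ne i$. Consider the initial segment from $j$ to $u$ of the path of $\{X,X^j\}$. Since $i\notin B_j$, its edges in $M^+(X)$ belong to $M^+(X^i)$, and its edges in $M^+(X^j)$ belong to $M^+((X^i)^j)$. It is thus an alternating path for these two matchings. It starts at $j$, which only one of them covers, so it is an initial segment of the path of $\{X^i,(X^i)^j\}$.

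As $u\ne *$, that path continues from $u$, and by alternation it does so along an edge of $M^+(X^i)$. This includes the case of an empty segment, where $u=j\in X^i$. Hence $u\in X\cap X^i$ and $j\in K(X^i,u)$, which proves (7).

If $e$ is the first edge on the path of $\{X,X^i\}$, then $u=i$, and (7) gives $I_i=\emptyset$. Otherwise the preceding edge is some $e^-=\{v,u\}\in M^+(X^i)$, and
$$I_i\subseteq K(X^i,u)=S(X^i,e^-)\setminus K(X^i,v)\subseteq B_i. \tag{8}$$
So Lemma 2 applies to $J(X,u)\subseteq K(X,u)\subseteq S(X,e)$. Call its left side $F(X,u)$, with value zero if $K(X,u)=\emptyset$.

*Summation.* Sum $F(X,u)$ over all $(X,u)$ and group the terms by paths. On each path, the logarithms add up to (6). The negative $\psi$ term of the first edge is zero. For a later edge, $b_i$ equals the $b_i'$ of the preceding edge, and by (8), $a_i$ is at most the $s-k$ of the preceding edge. Its negative $\psi$ term is therefore outweighed by the preceding positive one. Hence
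$$2^{n-1}\sum_iq_i\ln\frac1{q_i}\le\sum_{X,u}F(X,u).$$

Ghost edges contribute at most zero to the right side. For a real edge $e=\{u,v\}\in M(X)$, put $s=q(S(X,e))$ and $p=q(K(X,u))/s$. Its two ends together contribute at most
$$s\big(\max\{p,H(p)\}+\max\{1-p,H(p)\}\big)\le s\ln4 ,$$
because $1\le\ln4$, $2H(p)\le\ln4$, and $\max_p\,(p+H(p))=\ln(1+\mathrm e)<\ln4$.

Finally, $\sum_X\sum_{e\in M(X)}q(S(X,e))=2^{n-1}\sum_iq_i\ell_i$. We have shown that
$$\sum_iq_i\ln\frac1{q_i}\le\ln4\sum_iq_i\ell_i .$$
Taking $q_i$ proportional to $4^{-\ell_i}$ gives the first inequality, and taking $q_i=1/n$ gives the second.

For a full binary tree, each sibling in (3) is odd with probability $\frac12$. So $\ell_i$ is half the depth of leaf $i$, which gives both equality statements. $\square$

**Theorem 2.** *Let $\Pi$ be a Poisson process of intensity $\lambda\mu$ with $\lambda\ge1$, and let $\Pi'$ be $\Pi$ with one independent $\mu$-distributed point added. Every rule satisfies*
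$$E\Delta(\Pi,\Pi')\ge\tfrac12\log_2(2\lambda).$$
*The tree rule of an $L$-balanced code satisfies $E\Delta(\Pi,\Pi')\le\frac12\log_2(4L\lambda)$. Consequently, if $p_0=p_1$,*
$$\inf_M E\big(\mathcal A(\Pi')-\mathcal A(\Pi)\big)^2=2c_0^2c_1^2\log_2\lambda+O(1),$$
*where the implied constant is absolute.*

**Proof:** Generate $\Pi$ as a uniformly random subset of a Poisson process $V$ of intensity $2\lambda\mu$. The Mecke formula, Theorem 1 and Jensen's inequality give
$$2\lambda\,E\Delta(\Pi,\Pi')=E\sum_{i\in V}\Delta(\Pi,\Pi^i)\ge\tfrac12E\big[|V|\log_2|V|\big]\ge\lambda\log_2(2\lambda).$$

A cell of mass $m$ holds an odd number of points with probability $(1-e^{-2\lambda m})/2$. By (3), the tree rule has
$$E\Delta(\Pi,\Pi')\le\tfrac12\sum_{j\ge1}\min\{1,2L\lambda2^{-j}\}\le\tfrac12\big(\log_2(2L\lambda)+1\big).$$
The last assertion follows from (2) and a code with $L=1$. $\square$

### 4.2. The typical change

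A large mean could be caused by rare events. We now exclude this, in the setting of Assumption 1: a fixed sample size and two added points. We need a lemma that allows matchings with many uncovered points.

Let $|U|=2N+2$, and let $M(X)$ be an arbitrary matching on $X$ for each $X\subseteq U$ of size $N$ or $N+2$. A *move* is a pair $X\subset X'$ of these two sizes. It *touches* the points of $X'\setminus X$ and the endpoints of the edges of $M(X)\triangle M(X')$.

**Lemma 3.** *Let $\kappa\ge0$ and $R=N/(\kappa+1)$. Call a move good if each of its two matchings leaves at most $\kappa$ points uncovered, and it touches at most $h=\frac1{25}\log_2R$ points. The fraction $\delta$ of good moves is at most $CR^{-1/20}$, where $C$ is an absolute constant.*

**Proof:** We may assume that $R$ is large and $\delta\ge R^{-1/2}$. The moves form a regular graph of degree $\Gamma=\binom{N+2}2$. The good moves contain a nonempty subgraph of minimum degree at least $\delta\Gamma/2$. Fix a set $X_0$ of size $N$ in this subgraph, and let $n$ be the largest power of two not exceeding $\delta N/16$.

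Call a walk $X_0,\dots,X_n$ *fresh* if the $2n$ points it adds or removes are distinct. At each step, freshness forbids at most $2n(N+1)\le\delta\Gamma/4$ moves. A uniformly random fresh walk therefore satisfies
$$P(\text{all its moves are good})\ge(\delta/4)^n. \tag{9}$$

Consider the dyadic time windows $W$ of length $w$, where $2^{10}(\kappa+1)\le w\le n$. The number of such lengths is $m\ge\frac12\log_2R-15$. In $W$, exactly $w$ points are added and $w$ are removed. Call these points *terminals*. Let $Y,Y'$ be the sets at the two ends of $W$, and let $\chi_W$ indicate that $M(Y)$ and $M(Y')$ each leave at most $\kappa$ points uncovered.

Terminals have degree at most one in $M(Y)\triangle M(Y')$. A terminal of degree zero is an uncovered point, and so is a path end that is not a terminal. Thus, if $\chi_W=1$, at least $w-\kappa$ disjoint paths join two terminals. Let $Q_W$ count the paths joining two terminals that are moved in different halves of $W$.

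Each edge of such a path changes at some time in $W$, and that move touches both its endpoints. The path must therefore contain a point touched in both halves of $W$. A point touched $t\ge1$ times is touched in both halves of at most $t-1$ dyadic windows. So $\sum_WQ_W\le hn$ when all moves are good.

Condition on the sets at all times divisible by $w$. Independently in each window of length $w$, the first half receives a uniformly random half of the added points and a uniformly random half of the removed points. This is an assignment by fair coins, conditioned on an event of probability at least $(w+1)^{-2}$. Under fair coins, each path joining two terminals is counted independently with probability $\frac12$. The conditional mean of $\chi_W2^{-Q_W}$ is therefore at most
$$(w+1)^2(3/4)^{w-\kappa}\le e^{-w/8}.$$

The conditioning determines $\chi_W$ and $Q_W$ for all longer windows. Applying the bound to one length after another, starting with the shortest, gives
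$$E\prod_W\chi_W2^{-Q_W}\le e^{-nm/8}.$$
With (9), this yields $\delta/4\le2^he^{-m/8}$. The claim follows because $\frac1{16\ln2}-\frac1{25}>\frac1{20}$. $\square$

**Theorem 3.** *Let $M$ be any matching rule.*

*(a) If $p_0=p_1$, then for $N\ge2$,*
$$\sup_{z}P(\mathcal A_{N+2}-\mathcal A_N=z)\le \frac{C}{\sqrt{\log N}},$$
*where $C$ depends only on the priors.*

*(b) If $M$ is consistent at $(p_0,p_1)$, then for every fixed $k$,*
$$\liminf_{N\to\infty}P\big(|\mathcal A_{N+2}-\mathcal A_N|>k\big)\ge\mu\{0<\eta<1\}^2 .$$

**Proof:** Fix $a\in(0,\frac12]$ and let $G=\{a\le\eta\le1-a\}$. Let $\Delta_G$ be the number of edges of $M(\mathcal X_N)\triangle M(\mathcal X_{N+2})$ with both ends in $G$. We first show that
$$\sup_zP(\mathcal A_{N+2}-\mathcal A_N=z\mid\text{points})\le C_a(1+\Delta_G)^{-1/2}. \tag{10}$$

The difference graph has maximum degree two. Among the endpoints of these $\Delta_G$ edges, we can therefore select at least $\Delta_G/5$ at mutual graph distance at least three. Given all other labels, the increment equals a constant plus $\sum_v\gamma_vy_v$. The sum is over the selected points, and $\gamma_v=\sum_{u\sim v}\pm(1-2y_u)$.

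The $\gamma_v$ are independent because the neighborhoods are disjoint. Each is nonzero with probability at least $a$, because $v$ has a neighbor in $G$. The Kolmogorov–Rogozin inequality [14] states that independent integer variables $\zeta_v$ satisfy
$$\sup_zP\Big(\sum_v\zeta_v=z\Big)\le C\Big(\sum_v\big(1-\sup_zP(\zeta_v=z)\big)\Big)^{-1/2}.$$
Together with a Chernoff bound on the number of nonzero $\gamma_v$, this proves (10).

(a) Take $a=\min\{c_0,c_1\}$, so that $\mu(G)=1$. A uniformly random move among $2N+2$ i.i.d. points has the law of $(\mathcal X_N,\mathcal X_{N+2})$, and it touches at most $2+2\Delta_G$ points. Lemma 3 with $\kappa=1$ gives $\Delta_G\ge\frac1{50}\log_2(N/2)-1$ outside an event of probability $O(N^{-1/20})$. Now apply (10).

(b) We may assume $\mu\{0<\eta<1\}>0$. Choose $a$ with $\mu(G)>0$ and $\mu\{\eta=a\}=\mu\{\eta=1-a\}=0$. By consistency and (1), the sum $Z_N$ of $(\eta(u)-\eta(v))^2$ over the edges of $M(\mathcal X_N)$ has mean $o(N)$.

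For any $\theta>0$, the number of edges leaving $G$ is at most $Z_N/\theta^2$ plus the number of points whose $\eta$ is within $\theta$ of $\{a,1-a\}$. Its mean is therefore $o(N)$. So for some $\kappa_N=o(N)$, with probability tending to one, each of the two matchings has at most $\kappa_N$ points of $G$ that are not matched inside $G$.

Condition on both new points lying in $G$, an event of probability $\mu(G)^2$, and on the set $Y$ of sample points outside $G$. The other $N'=N-|Y|$ points and the two new points are i.i.d. from $\mu(\cdot\mid G)$. Apply Lemma 3 to the map that sends $X\subset G$ to the edges of $M(X\cup Y)$ inside $X$. Since $N'/(\kappa_N+1)\to\infty$ in probability, we get $\Delta_G\to\infty$ in probability, given that both new points lie in $G$. By (10), the limit inferior is at least $\mu(G)^2$. Let $a\downarrow0$. $\square$

The order in (a) cannot be improved. For the tree rule of a $1$-balanced code, (3) bounds the expected change per inserted point by $\sum_j\min\{1,(N+1)2^{-j}\}=O(\log N)$. By (2) and Chebyshev's inequality, some value of the increment then has probability at least a constant times $1/\sqrt{\log N}$.

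### 4.3. The worst case

For even $N$, let $k_N(M)$ be the largest value of $|\mathcal A(X')-\mathcal A(X)|$ over all $X\subset X'\subset\mathbb R^d$ of sizes $N$ and $N+2$ and all labelings. This is the best constant in Assumption 1 at sample size $N$.

**Theorem 4.** *For all sufficiently large even $N$, every rule in every dimension has $k_N(M)\ge\sqrt N/6$. The block rule has $k_N(M)=O(\sqrt N)$.*

**Proof:** Let $h$ be the maximum of $|M(X)\setminus M(X')|$ over such pairs. For a maximizing pair, the difference graph consists of a path and cycles, and each cycle has at least two new edges. We can choose labels so that no old edge of this graph crosses and all its new edges cross, except possibly one per cycle. Hence $k_N(M)\ge h/2$.

Take an infinite sequence of distinct points. By Ramsey's theorem, it has a subsequence on which the rule depends only on ranks. That is, every $N$-subset is matched by one pattern $P$ on $\{1,\dots,N\}$, and every $(N+2)$-subset by one pattern $Q$ on $\{1,\dots,N+2\}$. For each $0\le a\le N$, the map $\iota_a(i)=i+\mathbf 1\{i>a\}$ then sends all but at most $h$ edges of $P$ into $Q$.

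Call an edge $(i,j)\in P$ with $i<j$ *stable* if both $(i,j)$ and $(i+1,j+1)$ belong to $Q$. The maps $\iota_N$ and $\iota_0$ show that there are $g\ge N/2-2h$ stable edges. If $i\le a<j$, then $\iota_a$ sends a stable edge $(i,j)$ to $(i,j+1)\notin Q$. Summing over $a$ gives
$$\sum_{\text{stable}}(j-i)\le hN .$$

Partition $Q$ into maximal runs $(i,j),(i+1,j+1),\dots$. The last edge of a run is not stable, so there are at most $N/2+1-g\le2h+1$ runs. A run has at most $j-i$ edges, since its edges are disjoint. If run $r$ contains $g_r$ stable edges, it follows that $\sum_rg_r^2\le hN$. The Cauchy–Schwarz inequality gives
$$g^2\le(2h+1)hN .$$
With $g\ge N/2-2h$, this forces $h\ge(1-o(1))\sqrt{N/8}$. The lower bound follows since $2\sqrt8<6$.

For the block rule, insert one point. An old edge survives unless it spans the insertion, uses the last position of a block, or lies in the final incomplete block. There are $O(\sqrt N)$ edges of each kind, and at most one more edge is created than destroyed. Two insertions give the upper bound. $\square$

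## 5. Examples

For $p_0=p_1$ and equal priors, Theorem 2 and (2) confine the optimum over all rules to the following ranges, in any dimension. The entries are evaluations of the proved bounds, rounded outward.

| Mean sample size $\lambda$ | Least $E\Delta(\Pi,\Pi')$ | Least root-mean-square increment of $\mathcal A$ |
|---|---|---|
| $10^3$ | 5.48 to 5.99 | 1.22 to 1.28 |
| $10^6$ | 10.46 to 10.97 | 1.65 to 1.70 |
| $10^9$ | 15.44 to 15.95 | 1.99 to 2.03 |

An unbounded increment can thus grow too slowly to be noticed in a simulation.

The simulation in [2] uses the minimum weight matching with two Gaussian classes in dimensions $2,4,6,8$. There $0<\eta<1$ everywhere, and the rule is consistent by [5, Corollary 1]. Theorem 3(b) shows that for these distributions, with i.i.d. labels, $|\mathcal A_{N+2}-\mathcal A_N|$ tends to infinity in probability.

## 6. Conclusion

No choice of matching gives the cross-match statistic the bounded increments of the spanning tree statistic. The obstruction does not involve distance or dimension, and on average it is expressed exactly by a Kraft inequality that binary trees attain. Consistent estimators of HP divergence achieve the optimal mean sensitivity up to an additive constant, and the optimal worst-case sensitivity up to a constant factor.

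Our sharp constant concerns one point added to a Poisson sample. For two added points at a fixed sample size we have determined only the orders of growth. The exact growth of the increments for the minimum weight matching in dimension $d\ge2$ is not settled here.
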